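# Accuracy versus Tracking in Distributed Optimization over Noisy Power-Limited Links: Matching Bounds at Fixed Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms usually remove communication noise by letting a gain vanish, after which they cannot follow an optimum that moves. We determine how much of this conflict is unavoidable. The local costs are smooth, their average is $\mu$-strongly convex with condition number $\kappa$, and their gradients are exact and change by at most $\mu v$ per round. Signals have bounded power, with signal-to-noise ratio $S$. The noise is any martingale difference of bounded variance, possibly dependent across links. Consider all algorithms with steady-state root mean square error at most $\epsilon$ on static problems. On every known connected undirected graph of diameter $D$, their least worst-case steady-state error under drift is
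$$
v\left[\Big(1+\frac1S\Big)D+\frac{\ln\big(1+(1+1/S)v/\epsilon\big)}{\ln(1+S)}\right],
$$
up to a factor that depends only on $\kappa$. One algorithm attains this order, plus $\epsilon$, for all $v$ at once, and its bound also holds on strongly connected directed graphs. The bound does not involve the number of agents, the degrees, the dimension or the range of the optimum. In particular, exact convergence and bounded worst-case tracking error are incompatible. Under independent Gaussian noise, linear algorithms have error of order at least $\sqrt v$ as $v\to0$. We also find the optimal order of the number of rounds for average consensus on undirected graphs in our model.

**Key words.** distributed optimization, inexact communication, time-varying optimization, tree codes, lower bounds

## 1 Introduction

Networks of sensors and vehicles exchange noisy signals while their data keep changing. We consider $n\ge2$ agents that follow the solution $x_k^*$ of
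$$
\min_{x\in\mathbb R^d} f_k(x):=\frac1n\sum_{i=1}^n f_{i,k}(x),\qquad k=0,1,2,\dots \tag{1}
$$
In round $k$, agent $i$ learns its cost $f_{i,k}$, forms an estimate $x_{i,k}$, and broadcasts $u_{i,k}\in\mathbb R^d$ with $\|u_{i,k}\|^2\le P$. Each out-neighbor $l$ receives $u_{i,k}+\zeta_{li,k}$ in time for round $k+1$. The noise has variance at most $\sigma^2$, and $S:=P/\sigma^2$. We write $v$ for the drift speed, $\kappa$ for the condition number and $D$ for the diameter of the network. Section 3 gives the precise assumptions.

Most work on noisy links treats static problems. Kar and Moura [3] describe a bias–variance dilemma for noisy consensus and use decaying weights to control the variance. Srivastava and Nedić [4] use decaying weights in optimization. Pu [5] prevents noise from accumulating in gradient tracking, and Wang and Başar [6] obtain exact convergence for such a scheme. Saha et al. [7] trade convergence rate against transmit power. Noorshams and Wainwright [8] compute averages in a time that is nearly linear in $D$ and polynomial in the inverse accuracy. Zhao and Liu [1], using the Variance-Reduced Aggregation (VRA) mechanism of [2], reach mean square error $\mathcal O(1/k)$ for strongly convex problems. Tracking without link noise is studied, for example, in [9, 10].

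A second line of work uses coding. Tree codes [11] allow a moving state to be followed across one noisy link when a bound on its motion is known [14, 15]. Codes also speed up consensus over erasure links [16, 17]. Rajagopalan and Schulman [12] simulate any network protocol at an overhead logarithmic in the maximum degree, and for general protocols a growing overhead is necessary [13]. These results do not give the best error for (1).

Our question comes from the form of VRA. An agent with state $x_k$ transmits
$$
x_k+\frac{x_{k+1}-x_k}{\beta_k}, \tag{2}
$$
and its neighbors recover the state with mean square error $\mathcal O(\beta_k)$ [1, Proposition 1]. The signal (2) stays bounded only while the state moves by $\mathcal O(\beta_k)$ per round. Under a power limit, VRA therefore pays for accuracy with speed. We ask what every algorithm must pay. The answer is a lag of
$$
\tau(v,\epsilon):=\Big(1+\frac1S\Big)D+\frac{\ln\big(1+(1+1/S)v/\epsilon\big)}{\ln(1+S)} \tag{3}
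$$
rounds. Our contributions are the following, where errors are root mean square errors.

(i) We give the Zooming Aggregation based Accelerated Gradient algorithm (ZA-AG). On any strongly connected directed graph its steady-state error is at most $\epsilon+C\sqrt\kappa\ln(e\kappa)\,v\,\tau(v,\epsilon)$, although it does not know $v$ (Theorem 1). On a fixed static problem it reaches error $\epsilon$ in $\mathcal O(\ln^2(1/\epsilon))$ rounds, against the $\mathcal O(\epsilon^{-2})$ guaranteed by [1].

(ii) On any connected undirected graph, every algorithm with static error at most $\epsilon$ has worst-case tracking error at least $v\tau(v,\epsilon)/84$ (Theorem 2). This bound uses noise that is dependent across links. For independent Gaussian noise the same order holds when $d$, $S$ and the minimum degree are fixed. Under that noise, linear algorithms on scalar data of range $G$ have error of order at least $\sqrt{vG}$ as $v\to0$ (Theorem 3).

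(iii) On any connected undirected graph and under worst-case noise, averaging vectors of norm at most $G$ to error $\epsilon\le G/4$ takes $\Theta\big((1+1/S)D+\ln(G/\epsilon)/\ln(1+S)\big)$ rounds (Theorem 4).

ZA-AG combines zooming quantizers [18], tree codes [11] and Nesterov's method [21]. The new ingredient is a potential function that contracts under zooming, grows by a bounded factor for each wrongly decoded symbol, and is convex. Convexity lets an agent average the reports of its neighbors without waiting until all of them are correct. This removes the dependence on $n$ and on the degrees. The logarithm in Theorem 2 comes from a change of measure familiar from quickest detection [19]. Theorem 3 adapts a cut bound in the spirit of Elias [20].

The algorithm serves to establish the order of the optimal error. It uses spanning trees, stores past costs, decodes by exhaustive search and has very large constants. We report no experiments.

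Section 2 describes ZA-AG. Section 3 proves the upper and lower bounds, and Appendix A proves the lemmas.

We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_6=(\mathbb E|Z|^6)^{1/6}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants, and $C_S$ denotes constants that depend only on $S$. The relation $a\asymp b$ means $a\le Cb$ and $b\le Ca$.

**Table 1.** Symbols in Algorithm 1.

| Symbol | Meaning |
|---|---|
| $b=\max\{2,\lfloor S^{1/6}\rfloor\}$, $B=b^8$ | Modulation parameter and zoom factor |
| $\theta=B^{-1/2}\le1/16$ | Forgetting factor; $\lg$ is the logarithm to base $1/\theta$ |
| $N\asymp1+1/S$ | Number of rounds in a slot (Lemma 2) |
| $F_{i,t}=f_{i,tN}$, $F_t=f_{tN}$ | Costs at the end of slot $t$ |
| $\Gamma=B^{8D}$ | Bound on the error amplification of the network |
| $v_0=\epsilon/\big(C_0\sqrt\kappa(D+\lg\kappa)\big)$ | Scale of time stamps; $C_0$ is an absolute constant |
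| $h=v_0/(\kappa\Gamma^4)$ | Acceptance threshold |
| $\omega=\kappa^{-1/2}$ | Momentum parameter |

## 2 The ZA-AG Algorithm

Agents exchange *balls* $(c,r)$, with center $c$ in $\mathbb R^d$ or $\mathbb R^{d+1}$ and radius $r>0$. Time is divided into slots of $N$ rounds. Quantities with slot index $t$ are computed in round $tN$.

**The ZA link.** Let $\mathcal A$ be a maximal $1/B$-separated subset of $\{a:\|a\|\le B^2\}$. The sender keeps a state $(c,r)$, initially $(0,h)$. In slot $t\ge1$ it reads its input ball $(c^*,r^*)$ of index $t-1$ and updates
$$
(c,r)\leftarrow\begin{cases}(c,\ Br)&\text{if }\|c^*-c\|+r^*>B^2r,\\[2pt] (c+ra,\ r/B)&\text{otherwise, with }a\in\mathcal A,\ \|c+ra-c^*\|\le r/B.\end{cases} \tag{4}
$$
The move is a symbol in $\mathcal A\cup\{\text{out}\}$, and it is sent with the code of Lemma 2. After slot $t$ the receiver decodes all $t$ symbols afresh and applies them to the initial state. The result is the *output* of index $t$. The output of index $0$ is the initial state.

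For a point $\xi$ and a number $R\ge0$, define the potential
$$
\Phi_{\xi,R}(c,r):=\frac{(\|c-\xi\|-R)_+^2}{r}+r+R. \tag{5}
$$
Agent 1 is the root. It emits balls $(q_t,\rho_t)$, and so it can compute
$$
H_t(\xi,R):=\max_{0\le m\le t}\theta^{t-m}\,\Phi_{\xi,R}(q_m,\rho_m). \tag{6}
$$

---

**Algorithm 1.** Zooming Aggregation based Accelerated Gradient (ZA-AG)

**Require:** a shortest-path tree directed away from the root (the down tree) and one directed toward it (the up tree), with a ZA link on every edge; the number $n_i$ of agents in the up subtree of $i$; $j=0$, $t_0=0$ and $x^0=y^0=z^0=0$.

**For** $t=0,1,2,\dots$:

1. *Query.* The root sets $q_t=(y^j,v_0t_j)$, $\rho_t=h\theta^{(t-t_j)/2}$ and $(c_{1,t},r_{1,t})=(q_t,\rho_t)$. Every other agent $i$ takes $(c_{i,t},r_{i,t})$ to be the output of its incoming down link. Each agent feeds its ball to its outgoing down links.

2. *Evaluate.* Agent $i$ writes $c_{i,t}=(y,u)$ with $u\in\mathbb R$, picks $t'\in\{0,\dots,t\}$ minimizing $|u-v_0t'|$, and forms the ball $e_{i,t}=(\nabla F_{i,t'}(y)/L,\ r_{i,t})$.

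3. *Aggregate.* Let $o_{l,t}$ be the output of the up link from child $l$. Agent $i$ computes
$$(g_{i,t},\bar r_{i,t})=\frac1{n_i}\Big(e_{i,t}+\sum_l n_l\,o_{l,t}\Big)$$
and, if $i\ne1$, feeds this ball to its outgoing up link.

4. *Accept.* If $t>t_j$, $H_t(q_t,0)\le h$ and $\bar r_{1,t}\le h$, the root puts $g=Lg_{1,t}$ and computes
$$x^{j+1}=y^j-\frac gL,\qquad z^{j+1}=(1-\omega)z^j+\omega y^j-\frac\omega\mu g,\qquad y^{j+1}=\frac{x^{j+1}+\omega z^{j+1}}{1+\omega}. \tag{7}$$
It then sets $t_{j+1}=t$ and increases $j$ by one.

5. *Estimate.* Agent $i$ picks $\hat t\le t$ minimizing $\max\{r_{i,\hat t},h\}\,\theta^{-(t-\hat t)/100}$. For $tN\le k<(t+1)N$, its estimate $x_{i,k}$ consists of the first $d$ coordinates of $c_{i,\hat t}$.

---

Slot $t$ *belongs to iteration* $j$ if $t_j<t\le t_{j+1}$, and slot $0$ belongs to iteration $0$. In **Step 1** the root asks for the gradient at the point $y^j$ and the past time $t_j$. The answer thus stays fixed while it is being computed in **Steps 2 and 3**. All outgoing down links of an agent share one sender state, so each agent broadcasts two symbols per slot.

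**Step 4** has two tests. The test on $H_t$ makes the root wait until its own change of query has been absorbed. The test on the radius handles the unknown drift: a fast change in the costs makes the links zoom out, and the iteration lasts longer. **Step 5** selects a ball that is both recent and small.

Like VRA, a ZA link sends a magnified increment. Its magnification $1/r$ follows the data, whereas the factor $1/\beta_k$ in (2) follows a schedule.

## 3 Convergence Analysis

**Assumption 1 (objective functions).** The costs are fixed in advance. Each $f_{i,k}$ is $L$-smooth, each $f_k$ is $\mu$-strongly convex, and $\kappa=L/\mu$. For all $i$, $k$ and $x$,
$$\|\nabla f_{i,k+1}(x)-\nabla f_{i,k}(x)\|\le\mu v,\qquad\|\nabla f_{i,0}(0)\|\le\mu G .$$

This gives $\|x_{k+1}^*-x_k^*\|\le v$. As in [1], the local costs need not be convex.

**Assumption 2 (network).** The graph is strongly connected and has diameter $D$.

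**Assumption 3 (noise).** There is a filtration $(\mathcal F_k)$ such that all random seeds are $\mathcal F_0$-measurable, $\zeta_{li,k}$ is $\mathcal F_{k+1}$-measurable, and
$$\mathbb E[\zeta_{li,k}\mid\mathcal F_k]=0,\qquad\mathbb E[\|\zeta_{li,k}\|^2\mid\mathcal F_k]\le\sigma^2 .$$

This is the second-moment noise condition of [1], with no restriction on dependence across links. It covers Gaussian channels and unbiased quantizers of bounded variance.

An *algorithm* is any measurable rule by which agent $i$ computes $x_{i,k}$ and $u_{i,k}$ from $f_{i,0},\dots,f_{i,k}$, its received signals and a seed. It may depend on the graph and on $d,\mu,L,P,\sigma$. Its *steady-state error* is
$$
\mathcal E(v):=\sup_{G\ge0}\ \limsup_{k\to\infty}\ \sup\ \max_i\big(\mathbb E\|x_{i,k}-x_k^*\|^2\big)^{1/2},
$$
where the inner supremum is over all costs and noises that satisfy Assumptions 1 and 3.

The first two lemmas describe the two layers of a ZA link.

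**Lemma 1 (zooming).** Let $\Phi=\Phi_{\xi,R}$. The state $(c',r')$ produced by (4) satisfies
$$\Phi(c',r')\le\frac3B\,\Phi(c,r)+2B^3\,\Phi(c^*,r^*).$$
Applying an arbitrary symbol to a state multiplies $\Phi$ by at most $B^6$.

**Lemma 2 (coding).** Under Assumption 3, there are a slot length $N\asymp1+1/S$ and a code that carries two symbol streams per agent within the power limit and has the following property. For each link there are $\mathcal F_{tN}$-measurable events "slot $t$ is corrupted" such that:

(a) given $\mathcal F_{(t-1)N}$, slot $t$ is corrupted with probability at most $B^{-168}$;

(b) if the string decoded after slot $t$ first differs from the true string at position $t-\ell+1$, then at least $\ell/4$ of the slots $t-\ell+1,\dots,t$ are corrupted.

*Proof.* See Appendices A.1 and A.2. ∎

In the next two propositions the random factors do not depend on the reference point $\xi$. We may therefore choose $\xi$ after seeing the whole sample path.

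**Proposition 1.** Consider a ZA link with any initial state under Assumption 3. Let $Z_t^{\rm in}\ge0$ be $\mathcal F_{tN}$-measurable with $\sup_t\|Z_t^{\rm in}\|_6\le M$, where $M\ge1$. There are $\mathcal F_{tN}$-measurable $Z_t^{\rm out}\ge0$ with $\sup_t\|Z_t^{\rm out}\|_6\le B^4M$ for which the following holds on every sample path.

Take any $\Phi=\Phi_{\xi,R}$ and any positive sequence with $\eta_t\ge\theta\eta_{t-1}$. If $\Phi(\text{initial state})\le\eta_0$ and $\Phi(\text{input}_t)\le Z_t^{\rm in}\eta_t$ for all $t$, then $\Phi(\text{output}_t)\le Z_t^{\rm out}\eta_t$ for all $t$.

*Proof.* Put $a_t=B^{27}$ if slot $t$ is corrupted and $a_t=1/B$ otherwise. Let $V_t$ be the value of $\Phi$ at the sender's state after slot $t$.

Suppose that the decoded string first errs at position $t-\ell+1$, with $\ell=0$ if it is correct. Lemma 1 gives $\Phi(\text{output}_t)\le B^{6\ell}V_{t-\ell}$. Lemma 2(b) gives $a_{t-\ell+1}\cdots a_t\ge B^{27\ell/4-3\ell/4}=B^{6\ell}$. Hence
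$$\Phi(\text{output}_t)\le W_t:=\sum_{\ell=0}^tV_{t-\ell}\,a_{t-\ell+1}\cdots a_t .$$
Since $W_t=V_t+a_tW_{t-1}$ and $V_{t-1}\le W_{t-1}$, Lemma 1 yields
$$W_t\le(a_t+3/B)W_{t-1}+2B^3\,\Phi(\text{input}_{t-1}).$$
Define $Z_0^{\rm out}=1$ and
$$Z_t^{\rm out}=\theta^{-1}\big[(a_t+3/B)Z_{t-1}^{\rm out}+2B^3Z_{t-1}^{\rm in}\big].$$
Then $W_t\le Z_t^{\rm out}\eta_t$ by induction.

By Lemma 2(a), the conditional $L^6$ norm of $a_t+3/B$ given $\mathcal F_{(t-1)N}$ is at most $5/B\le\theta/2$. Thus $\|Z_t^{\rm out}\|_6\le\frac12\|Z_{t-1}^{\rm out}\|_6+2B^{7/2}M$, and so $\|Z_t^{\rm out}\|_6\le4B^{7/2}M\le B^4M$. ∎

**Proposition 2.** Let Assumptions 1–3 hold, and put $w=Nv+v_0$ and $\Lambda=3w/v_0$. There are nonnegative random variables $Z_{i,t}$ and $Z_t$, of $L^6$ norm at most $\Gamma$, such that on every sample path
$$\Phi_{\xi,R}(c_{i,t},r_{i,t})\le Z_{i,t}H_t(\xi,R)\qquad\text{for all }i,t,\xi,R, \tag{8}$$
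and, whenever slot $t$ belongs to iteration $j$,
$$\frac{\|g_{1,t}-\nabla F_{t_j}(y^j)/L\|^2}{\bar r_{1,t}}+\bar r_{1,t}\le2Z_t\Big(\Lambda^2H_t(q_t,0)+\frac{\theta^tG^2}h\Big). \tag{9}$$

*Proof.* Set $Z_{1,t}=1$. All down links start at $(0,h)=(q_0,\rho_0)$. Applying Proposition 1 along the down tree with $\eta_t=H_t(\xi,R)$ gives (8), with $\|Z_{i,t}\|_6\le B^{4D}$.

Fix an iteration $j$. Put $Q=(y^j,v_0t_j)$ and $\xi_i=\nabla F_{i,t_j}(y^j)/L$. For an arbitrary slot $t$, put $Q'=(y^j,v_0\min\{t,t_j\})$. The choice of $t'$ in Step 2 gives
$$v_0|t'-t_j|\le|u-v_0t_j|+|u-v_0t'|\le\|c_{i,t}-Q\|+\|c_{i,t}-Q'\|.$$
By Assumption 1, the center of $e_{i,t}$ is therefore within $\Lambda\max\{\|c_{i,t}-Q\|,\|c_{i,t}-Q'\|\}$ of $\xi_i$. The last coordinates of $q_0,\dots,q_t$ are at most $v_0t$, so $H_t(Q',0)\le H_t(Q,0)$. Now (8) gives
$$\Phi_{\xi_i,0}(e_{i,t})\le Z_{i,t}\eta_t,\qquad\text{where }\eta_t:=2\Lambda^2H_t(Q,0)+2\theta^tG^2/h .$$

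Let $\bar\xi_i$ be the mean of the $\xi_l$ over the up subtree of $i$. Since $\|\bar\xi_i\|\le G+\Lambda\|Q\|$, we have $\Phi_{\bar\xi_i,0}(0,h)\le\eta_0$. The function $\|c-\xi\|^2/r+r$ is jointly convex in $(c,\xi,r)$. Hence Step 3 gives
$$\Phi_{\bar\xi_i,0}(g_{i,t},\bar r_{i,t})\le\frac1{n_i}\Big(\Phi_{\xi_i,0}(e_{i,t})+\sum_ln_l\,\Phi_{\bar\xi_l,0}(o_{l,t})\Big). \tag{10}$$

Starting at the leaves, alternate (10) with Proposition 1. At an agent the random factor is a convex combination of earlier factors, so its $L^6$ norm is at most the largest of theirs. On a link the bound on the norm is multiplied by $B^4$. At the root we obtain a factor $Z_t$ that is the same for all $j$ and has $\|Z_t\|_6\le B^{8D}$. This proves (9). ∎

The last lemma is a standard robustness property of Nesterov's method; compare [22].

**Lemma 3 (inexact accelerated step).** Let $F$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$. Put
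$$\mathcal L_j=\Big(\tfrac2\mu\big(F(x^j)-F(x^*)\big)+\|z^j-x^*\|^2\Big)^{1/2}.$$
Then $\|y^j-x^*\|\le\mathcal L_j$, and the step (7) with any vector $g$ satisfies
$$\mathcal L_{j+1}\le(1-\omega/2)\mathcal L_j+\sqrt2\,\omega\,\|g-\nabla F(y^j)\|/\mu .$$

*Proof.* See Appendix A.3. ∎

### 3.1 Tracking Error of ZA-AG

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\epsilon>0$. ZA-AG, which uses neither $v$ nor $G$, satisfies
$$\big(\mathbb E\|x_{i,k}-x_k^*\|^2\big)^{1/2}\le\epsilon+C\sqrt\kappa\,v\Big(\tau(v,\epsilon)+\frac{\ln\kappa}{\ln(1+S)}\Big)$$
for every agent $i$ and every $k\ge C_S\sqrt\kappa\,\Theta^2$, where $\Theta=D+\ln\big(\kappa+\kappa(v+G)/\epsilon\big)$. In particular,
$$\mathcal E(v)\le\epsilon+C\sqrt\kappa\ln(e\kappa)\,v\,\tau(v,\epsilon)\qquad\text{for all }v\ge0.$$

*Proof.* Fix $i$ and $k$, and put $K=\lfloor k/N\rfloor$. Let $X\ge1$ be the least number such that
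$$Z_t,\ Z_{i,t}\le\Gamma X(1+K-t)\qquad(0\le t\le K). \tag{11}$$
Then $\mathbb EX^6\le1+2\sum_{m\ge1}m^{-6}\le4$. We argue on a fixed sample path until the last step.

**An envelope.** Put $\lambda=\ln(1/\theta)>2$ and
$$Y=10^4X\sqrt\kappa\,w/h,\qquad T=2\lg Y,\qquad A=hYT.$$
Then $Y\ge10^4X\Gamma^4$ and $1\le T\le Y$. For $t\le K$ define
$$\phi(t)=\Big(T^2+\frac{\omega(K-t)}{100\lambda}\Big)^{1/2},\qquad\psi(t)=\lambda(\phi(t)-T),\qquad U(t)=Ae^{\psi(t)}.$$
These functions are nonincreasing, and $\phi$ is $\frac1{100}$-Lipschitz. They satisfy
$$\frac{\omega(K-t)}{100}=\psi(t)\Big(2T+\frac{\psi(t)}\lambda\Big)\le2T\big(e^{\psi(t)}-1\big). \tag{12}$$
Together with $A\le hY^2=h\theta^{-T}$, this gives
$$50Xw(1+K-t)\le U(t)\le h\theta^{-\phi(t)}. \tag{13}$$
If $t\le m\le\min\{K,t+14\phi(t)\}$, then factoring $\phi(t)^2-\phi(m)^2$ gives
$$\phi(t)-\phi(m)\le0.14\,\omega/\lambda\le0.07,\qquad U(m)\ge(1-0.14\,\omega)U(t). \tag{14}$$

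The lower bound on $k$ implies
$$20\kappa G\sqrt{\Gamma X(1+K)\theta^t}\le U(t)\qquad(0\le t\le K). \tag{15}$$
Indeed, $U(t)\ge\theta^{t/2}U(0)$, so it suffices to treat $t=0$. By (13),
$$U(0)^2\ge50Xw(1+K)\cdot10^4Xw\,e^{\psi(0)}.$$
It is therefore enough that $Xe^{\psi(0)}\ge e^{\ell}$, where $\ell=\ln\big(\kappa^2\Gamma(1+G/w)^2\big)$. This is clear if $X\ge e^\ell$. Otherwise both $T$ and $\ell$ are at most $C_S\Theta$. The equality in (12) then gives $\psi(0)\ge\ell$ once $k\ge C_S\sqrt\kappa\,\Theta^2$, with $C_S$ large enough.

Finally, let slot $m\le K$ belong to iteration $l$. Suppose that $m-t_l\le14\phi(t_l)$ and $\|q_m-\xi\|\le3U(t_l)$. Then $\rho_m\ge h\theta^{7\phi(t_l)}$, and (13) and (14) give
$$\Phi_{\xi,0}(q_m,\rho_m)\le9h\theta^{-9\phi(t_l)}+h\le h\theta^{-10\phi(t_l)}\le h\theta^{-11\phi(m)}. \tag{16}$$

**The root's iterates.** Use Lemma 3 with the single function $F=F_K$ and its minimizer $x^*$. We claim that every $j$ with $t_j\le K$ satisfies
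$$\mathcal L_j\le U(t_j),\qquad\min\{t_{j+1},K\}-t_j\le14\phi(t_j). \tag{17}$$
Here $t_{j+1}=\infty$ if iteration $j$ never ends. Strong convexity, (13) and (15) give $\mathcal L_0\le\sqrt2(G+wK)\le U(0)$. Assume the first inequality of (17) up to index $j$ and the second below index $j$.

Put $t=t_j+\lceil13\phi(t_j)\rceil$. The second inequality for $j$ is immediate if $t>K$ or $t_{j+1}<t$. Otherwise we show that Step 4 accepts in slot $t$.

A slot $m$ of an earlier iteration $l$ has
$$\|q_m-q_t\|\le\mathcal L_l+\mathcal L_j+v_0(K-t_l)\le3U(t_l).$$
By (16) and the Lipschitz bound on $\phi$, its term in $H_t(q_t,0)$ is at most
$$h\theta^{t-m-11\phi(m)}\le h\theta^{t-t_j-11\phi(t_j)}\le h\theta^{2\phi(t_j)}.$$
The slots of iteration $j$ give terms of at most $\rho_t\le h\theta^{2\phi(t_j)}$. Hence $H_t(q_t,0)\le h\theta^{2\phi(t_j)}\le h$.

Moreover, (11), (13) and (15) give
$$4Z_t\Lambda^2\le U(t_j)^2/h^2\le\theta^{-2\phi(t_j)},\qquad4Z_t\theta^tG^2\le\theta^{t-t_j}U(t_j)^2\le h^2.$$
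So (9) yields $\bar r_{1,t}\le h$, and Step 4 accepts. This proves the second inequality of (17) for $j$.

Now suppose $t_{j+1}\le K$, and let $t=t_{j+1}$. Both tests hold in this slot. By (9) and Assumption 1, the accepted vector $g$ satisfies
$$
\begin{aligned}
\frac{\|g-\nabla F_K(y^j)\|}\mu&\le\kappa\sqrt{2Z_t}\,\big(\Lambda h+\theta^{t/2}G\big)+w(K-t_j)\\
&\le6Xw(1+K-t_j)+\frac{\sqrt2}{20}U(t_j)\le\frac{U(t_j)}5,
\end{aligned}
$$
where we used $\kappa\Lambda h=3w/\Gamma^4$. Lemma 3 and (14) give
$$\mathcal L_{j+1}\le(1-0.2\,\omega)U(t_j)\le U(t_{j+1}).$$
This completes the induction.

**The estimate of agent $i$.** Let $J$ be the last index with $t_J\le K$. By (14) and (17), $K-t_J\le15T$. We have $H_{t_J}(q_{t_J},0)\le h$, also when $J=0$. So (8) and (11) give $r_{i,t_J}\le16\Gamma XTh$.

The minimum in Step 5 of slot $K$ is therefore at most $16\Gamma XThY^{0.3}$. This number is at most $hY^4=h\theta^{-2T}$. Consequently
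$$r_{i,\hat t}\le16\Gamma XThY^{0.3},\qquad K-\hat t\le200T. \tag{18}$$

Take $\xi=(x^*,v_0K)$ and $R=9A$. For a slot $m\le\hat t$ of iteration $l$, (13), (14) and (17) give $\|q_m-\xi\|\le1.02\,U(t_l)\le2U(m)$. There are two cases.

- If $K-m\le300T$, then $\psi(m)\le1.5$ by (12). Hence $\|q_m-\xi\|\le R$ and $\Phi_{\xi,R}(q_m,\rho_m)\le R+h$.
- If $K-m>300T$, then $\hat t-m-11\phi(m)\ge0.89(K-m)-211T>0$. By (16), $\theta^{\hat t-m}\Phi_{\xi,R}(q_m,\rho_m)\le R+h$.

Thus $H_{\hat t}(\xi,R)\le10A$. By (8), (11) and (18),
$$\big(\|c_{i,\hat t}-\xi\|-R\big)_+^2\le16\Gamma XThY^{0.3}\cdot201\Gamma XT\cdot10A\le CX^2A^2,$$
because $\Gamma^2\le Y^{1/2}$ and $T\le CY^{1/5}$. Since $\|x_k^*-x^*\|\le w\le A$, we obtain $\|x_{i,k}-x_k^*\|\le CXA$.

**Moments.** We have $T\le CX\big(D+\lg(\kappa w/v_0)\big)$ and $\mathbb EX^6\le4$. Hence, for an absolute constant $C_1$ that does not depend on $C_0$,
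$$\big(\mathbb E\|x_{i,k}-x_k^*\|^2\big)^{1/2}\le C_1\sqrt\kappa\,w\big(D+\lg(\kappa w/v_0)\big).$$
Choose $C_0=4C_1$. If $Nv\le v_0$, the right side is at most $\epsilon$. If $Nv>v_0$, then $w\le2Nv$ and
$$\lg(w/v_0)\le C\Big(D+\lg\kappa+\lg\big(1+(1+1/S)v/\epsilon\big)\Big).$$
The first assertion follows from $N\asymp1+1/S$ and $N/\lambda\asymp1/\ln(1+S)$. The second follows from $1/\ln(1+S)\le1+1/S\le\tau(v,\epsilon)$. ∎

Theorem 1 needs no reverse channel on any link. It therefore covers directed networks, which [1] names as future work.

### 3.2 Lower Bounds on the Tracking Error

**Theorem 2.** Let the graph be connected and undirected, and let $v,\epsilon>0$.

(i) Every algorithm with $\mathcal E(0)\le\epsilon$ has $\mathcal E(v)\ge v\,\tau(v,\epsilon)/84$.

(ii) Suppose $\mathcal E$ is defined using only independent $\mathcal N(0,\sigma^2I/d)$ noise on every link, and let $\Delta$ be the minimum degree. Then $\mathcal E(0)\le\epsilon$ implies
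$$\mathcal E(v)\ge v\max\Big\{\frac D4,\ \frac1{20\Delta dS}\ln\frac v{8\epsilon}\Big\}.$$

In both cases, $\mathcal E(0)=0$ forces $\mathcal E(v)=\infty$.

*Proof.* Fix a unit vector $e$, integers $k\ge M\ge1$ and a set $\mathcal S$ of agents. The two *ramps* are the problems
$$f_{l,m}(x)=\tfrac\mu2\|x\mp v(m-k+M)_+e\|^2\quad(l\in\mathcal S),\qquad f_{l,m}(x)=\tfrac\mu2\|x\|^2\quad(l\notin\mathcal S).$$
They satisfy Assumption 1 with $G=0$. If $|\mathcal S|\ge n/2$, then $\|x_k^*\|\ge vM/2$. The *static problem* has all costs equal to $\frac\mu2\|x\|^2$.

**The diameter term.** Take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of them, $i$, is at distance at least $D/2$ from a set $\mathcal S$ of at least $n/2$ agents.

Put $p=S/(1+S)$ and toss one coin per round. With probability $p$ every link delivers $u/p$, and otherwise every link delivers $0$. This noise has mean zero and variance $\|u\|^2/S\le\sigma^2$.

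Run both ramps with the same seeds and coins. A difference between the runs starts in $\mathcal S$ in round $k-M+1$ and travels at most one hop per delivering round. Take $M=1+\lfloor D/(4p)\rfloor$. By Markov's inequality, with probability at least $1/2$, fewer than $D/2$ of the $M-1$ relevant rounds deliver. On this event $x_{i,k}$ is the same in both runs. One ramp therefore has mean square error at least $v^2M^2/8$, and
$$\mathcal E(v)\ge v(1+1/S)D/12. \tag{19}$$
For Gaussian noise, use the same noise in both runs and take $M=\lceil D/2\rceil$. This gives $\mathcal E(v)\ge vD/4$.

**The logarithmic term.** Assume $\mathcal E(v)<\infty$ and put $M=\lfloor6\mathcal E(v)/v\rfloor+1$. Let $i$ have minimum degree, and let $\mathcal S$ contain all other agents. Write $\mathbb P_1$ for a run on one ramp and $\mathbb P_0$ for a run on the static problem. Let $\Omega=\{\|x_{i,k}\|\ge vM/4\}$. For all large $k$, Chebyshev's inequality gives $\mathbb P_1(\Omega)\ge1/2$. We show that
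$$\mathbb P_0(\Omega)\ge\tfrac14e^{-\gamma M}, \tag{20}$$
with $\gamma=\ln(1+4S)$ in case (i) and $\gamma=4\Delta dS$ in case (ii).

In case (i), let the ramp run be noiseless, with signals $u'$. The static run uses the same seeds and has signals $u$. It is noisy only in rounds $k-M+1,\dots,k-1$. In each of these, with probability $\pi=1/(1+4S)$ every link delivers $u'$. Otherwise every link delivers $u+\frac\pi{1-\pi}(u-u')$. This noise has mean zero and variance $\frac\pi{1-\pi}\|u-u'\|^2\le\sigma^2$. With probability at least $\pi^M$, independently of the seeds, agent $i$ sees exactly what it sees in the ramp run. This gives (20).

In case (ii), the two laws of the view of agent $i$ agree before round $k-M+1$. Given its past view, the next received signals are a mixture of Gaussians whose means have norm at most $\sqrt P$ on each link. By convexity and the chain rule, the relative entropy of the ramp view with respect to the static view is at most $2\Delta dSM$. By data processing it is at least $\frac12\ln(1/\mathbb P_0(\Omega))-\ln2$. This again gives (20).

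From (20) we get $\epsilon^2\ge(vM/8)^2e^{-\gamma M}$, that is,
$$\gamma M\ge2\ln\frac{vM}{8\epsilon}. \tag{21}$$
In case (ii), $1\le M\le10\,\mathcal E(v)/v$, and the claim follows.

In case (i), (19) gives $(1+1/S)/2\le M\le18\,\mathcal E(v)/v$. Put $\chi=(1+1/S)v/\epsilon$. Since $\gamma\le4\ln(1+S)$, (21) gives
$$v\,\frac{(\ln(\chi/16))_+}{\ln(1+S)}\le36\,\mathcal E(v).$$
Also $\ln(1+\chi)\le(\ln(\chi/16))_++3$ and $1/\ln(1+S)\le1+1/S$. With (19), these give $v\tau(v,\epsilon)\le(12+36+36)\,\mathcal E(v)$. Letting $\epsilon\to0$ proves the last assertion. ∎

Apply Theorem 1 with $\min\{\epsilon,(1+1/S)v\}$ in place of $\epsilon$. Together with Theorem 2(i), this shows that on every connected undirected graph and for all $v,\epsilon>0$,
$$
\frac{v\,\tau(v,\epsilon)}{84}\ \le\ \inf\{\mathcal E(v):\mathcal E(0)\le\epsilon\}\ \le\ C\sqrt\kappa\ln(e\kappa)\,v\,\tau(v,\epsilon),
$$
where the infimum is over all algorithms.

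We next consider linear algorithms. On scalar costs $f_{l,k}(x)=\frac\mu2(x-a_{l,k})^2$, call an algorithm *linear* if its signals and estimates are affine in the agent's data and received signals, with deterministic coefficients that may vary in time. The deterministic algorithms of [1, 2, 5, 6] are linear. For this class we impose the power limit only in the mean.

**Theorem 3.** Let the graph be connected and undirected with minimum degree $\Delta$. Let $d=1$, let the link noises be independent $\mathcal N(0,\sigma^2)$, and let $0<v\le G$. Suppose a linear algorithm has $\mathbb Eu_{l,k}^2\le P$ on all data with $|a_{l,k}|\le G$ and $|a_{l,k+1}-a_{l,k}|\le v$. Then in every round $k\ge G/v$, its worst-case root mean square error on such data is at least
$$\frac1{23}\min\Big\{G,\ \sqrt{\frac{vG}{\Delta S}}\Big\}.$$

*Proof.* Let $i$ have degree $\Delta$, and put $M=\lfloor G/v\rfloor$. Compare the static problem with the ramp on all other agents, held constant after round $k$. Let $\bar u_{l,m}$ and $\bar x$ be the differences, ramp minus static, of $u_{l,m}$ and $x_{i,k}$ between the two noiseless runs. By linearity these are differences of expectations. So $|\bar u_{l,m}|\le2\sqrt P$, and $\bar u_{l,m}=0$ for $m\le k-M$.

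Run the ramp with the following deterministic noise $\zeta^*$ in the rounds $m<k$. It equals $-\bar u_{l,m}$ on each link from $l$ to $i$, equals $\bar u_{i,m}$ on each link leaving $i$, and vanishes elsewhere. By induction on $m$, agent $i$ receives its signals from the noiseless static run, and every other agent receives its signals from the noiseless ramp run.

The estimate $x_{i,k}$ equals its noiseless value plus $\langle\nu,\zeta\rangle$ for a fixed vector $\nu$. Hence $\langle\nu,\zeta^*\rangle=-\bar x$, and
$$\bar x^2\le8\Delta MP\|\nu\|^2=8\Delta MS\operatorname{Var}(x_{i,k}).$$
If the worst-case error is at most $G/16$, then $|\bar x|\ge vM/2-G/8\ge G/8$. It follows that $\operatorname{Var}(x_{i,k})\ge vG/(512\Delta S)$. ∎

On a single link, VRA attains the order $\sqrt{vG/S}$. Take $\beta_k\equiv v/G$ and multiply (2) by $\sqrt P/(2G)$. The error recursion in [1, Proposition 1] then has limiting mean square at most $4vG/S$. So the loss in Theorem 3 comes from linearity itself, and it grows without bound with the range $G$.

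### 3.3 Round Complexity of Average Consensus

**Theorem 4.** Let each agent hold a fixed vector $a_i$ with $\|a_i\|\le G$, where $G$ is known, and let $0<\epsilon\le G/4$. Consider the least number of rounds in which an algorithm gives every agent the mean $\bar a$ with root mean square error at most $\epsilon$, for all such data and all noises in Assumption 3. On every connected undirected graph this number is
$$\asymp\Big(1+\frac1S\Big)D+\frac{\ln(G/\epsilon)}{\ln(1+S)}.$$
The upper bound also holds on strongly connected directed graphs, and one algorithm attains it for all $\epsilon$.

*Proof.* Start all ZA links at $(0,G)$. Use $e_{i,t}=(a_i,G\theta^t)$ in Step 3, and let the root feed $(g_{1,t},\bar r_{1,t})$ into the down tree. Apply (10) and Proposition 1 with $\eta_t=2G\theta^t$. The ball $(c,r)$ that reaches any agent satisfies
$$2\|c-\bar a\|\le\Phi_{\bar a,0}(c,r)\le2ZG\theta^t,\qquad\|Z\|_6\le\Gamma .$$
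Its center has error at most $G\theta^{t-16D}$ after $tN$ rounds. This gives the upper bound.

For the lower bound, take $i$, $\mathcal S$ and the noise used to prove (19). Set $a_l=\pm Ge$ on $\mathcal S$ and $a_l=0$ elsewhere. If $k\le(1+1/S)D/4$, the same argument gives an error of at least $G/\sqrt8>\epsilon$. Also, with probability $(1+S)^{-k}$ none of the first $k$ rounds delivers. Hence $\epsilon^2\ge(G/2)^2(1+S)^{-k}$, which implies $k\ge\ln(G/\epsilon)/\ln(1+S)$. ∎

**Conclusion.** At fixed condition number, the lag (3) gives the optimal order of the tracking error on every connected undirected graph under worst-case martingale noise. Static accuracy costs a logarithmic amount of lag, and this cost adds to the travel time across the network. Three questions remain open here: the optimal dependence on $\kappa$, the gain available on dense graphs when the link noises are independent, and whether the same bounds can be reached with efficient decoding and moderate constants.

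## Appendix A: Proofs of Lemmas 1–3

### A.1. Proof of Lemma 1

Write $\Phi,\Phi^*,\Phi'$ for the potentials of the old state, the input and the new state. Write $u,u^*,u'$ for the corresponding values of $(\|\cdot-\xi\|-R)_+$. By (5), we have $\Phi\ge2u$, $\Phi^*\ge2u^*+R$ and $\Phi^*\ge r^*+R$.

In the first case of (4),
$$B^2r<u+u^*+2R+r^*\le\Phi/2+2\Phi^*.$$
Therefore
$$\Phi'=\frac{u^2}{Br}+Br+R\le\frac3{2B}\Phi+2\Phi^*.$$

In the second case, the required $a$ exists because $\mathcal A$ is maximal. Here $r'=r/B\ge r^*/B^3$ and $u'\le u^*+r'$. Therefore
$$\Phi'\le\frac{2(u^*)^2}{r'}+3r'+R\le2B^3\Phi^*+\frac3B\Phi .$$

For the last assertion, the symbol "out" multiplies $\Phi$ by at most $B$. A symbol $a\in\mathcal A$ gives $u'\le u+B^2r$, and so
$$\Phi'\le\frac{2Bu^2}r+2B^5r+\frac rB+R\le B^6\Phi.\qquad∎$$

### A.2. Proof of Lemma 2

**The tree code.** We use the random convolutional construction of tree codes [11]. A volume bound shows that the number $M$ of symbols is at most $(1+2B^3)^{d+1}+1\le B^{8d}$. Take a prime $p$ with $64M^2<p\le128M^2$, and identify the symbols with $0,\dots,M-1\in\mathbb F_p$. For a sequence $\gamma_0,\gamma_1,\dots\in\mathbb F_p$, encode the string $a_1,a_2,\dots$ by the *letters* $\sum_{m\le t}\gamma_{t-m}a_m$, $t\ge1$.

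Choose the $\gamma_m$ independently and uniformly. A difference string of length $\ell$ with nonzero first entry is mapped to a uniform vector in $\mathbb F_p^\ell$. This vector has at least $\ell/2$ zeros with probability at most $2^\ell p^{-\ell/2}$. There are at most $(2M)^\ell$ difference strings, and $\sum_{\ell\ge1}(4M/\sqrt p)^\ell<1$.

We can therefore fix a sequence $(\gamma_m)$ with the following property. If two strings first differ at position $t-\ell+1$, their encodings differ in more than $\ell/2$ of the positions $t-\ell+1,\dots,t$.

**Modulation.** Since $p\le B^{17d}=(b^d)^{136}$, a letter can be written as 136 digits from an alphabet of size $b^d$. By volume, the ball of radius $\sqrt P$ in $\mathbb R^d$ contains $b^d$ points at mutual distance at least $\sqrt P/b$. Assign one point to each digit.

A *trial* repeats this point $N_0=\lceil4b^6/S\rceil$ times. The receiver averages the received vectors and takes the nearest point. By Assumption 3, the averaged noise has conditional second moment at most $\sigma^2/N_0$. Given the past, a trial thus fails with probability at most $4b^2/(N_0S)\le b^{-4}$.

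Use 1400 trials per digit and take the most frequent result. A digit is wrong only if at least 700 trials fail, which has conditional probability at most $2^{1400}b^{-2800}\le b^{-1400}$. Call the slot *corrupted* on a link if some digit is wrong. This has conditional probability at most $136\,b^{-1400}\le B^{-168}$, which proves (a). Two letters take $N=2\cdot136\cdot1400\,N_0\asymp1+1/S$ rounds.

**Decoding.** After slot $t$ the receiver chooses a string whose encoding is nearest in Hamming distance to the $t$ received letters. Suppose it first differs from the true string at position $t-\ell+1$. The two encodings agree before that position and differ in more than $\ell/2$ of the last $\ell$ positions. On these positions the chosen encoding is at least as close to the received letters as the true one. By the triangle inequality, more than $\ell/4$ of them are corrupted. This proves (b). ∎

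### A.3. Proof of Lemma 3

Drop the index $j$ and put $F^*=F(x^*)$. The point $y$ is a convex combination of $x$ and $z$, and both lie within $\mathcal L_j$ of $x^*$. This gives the first assertion.

First let $g=\nabla F(y)$, and denote the new iterates by $x^+$ and $z^+$. Smoothness gives $F(x^+)\le F(y)-\|g\|^2/(2L)$. Using $\omega(z-y)=y-x$ and $\omega^2/\mu=1/L$, we also have
$$
\frac\mu2\|z^+-x^*\|^2\le\frac{(1-\omega)\mu}2\|z-x^*\|^2+\frac{\omega\mu}2\|y-x^*\|^2+\big\langle g,\ (1-\omega)(x-y)+\omega(x^*-y)\big\rangle+\frac{\|g\|^2}{2L}.
$$
Add these two inequalities and use
$$F(y)+\langle g,x-y\rangle\le F(x),\qquad F(y)+\langle g,x^*-y\rangle+\frac\mu2\|y-x^*\|^2\le F^*.$$
The result is $\mathcal L_{j+1}^2\le(1-\omega)\mathcal L_j^2$, so $\mathcal L_{j+1}\le(1-\omega/2)\mathcal L_j$.

For general $g$, put $\delta=\|g-\nabla F(y)\|$. Compared with the exact step, $x^+$ moves by $\delta/L$ and $z^+$ moves by $\omega\delta/\mu$. The function $\sqrt{2(F-F^*)/\mu}$ is $\sqrt\kappa$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F^*)$. Since $\sqrt\kappa/L=\omega/\mu$, the value of $\mathcal L_{j+1}$ changes by at most $\sqrt2\,\omega\delta/\mu$. ∎
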